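# A Short Convergence Proof for the Line Search Multigrid Method in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Wen and Goldfarb for their line search multigrid method for convex problems. As in their work, the number of levels is arbitrary, the coarse problems are solved inexactly, and no smoothing steps are required. The models have bounded level sets and Lipschitz gradients, and the directions computed without recursion are gradient related. One induction shows that the recursive directions are then gradient related too, provided that the models are uniformly convex or that the step sizes within a coarse solve have a uniformly bounded sum. R-linear convergence in the first case and global convergence in the second follow as for steepest descent. The linear rate obtained is independent of the number of coarse iterations, and in the second case the function values converge at the rate $O(1/k)$.

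**Key words.** multigrid optimization, convex functions, line search, rate of convergence

**AMS subject classifications.** 65K05, 65N55, 90C25

## 1. Introduction

Discretizing an infinite dimensional convex optimization problem on a hierarchy of grids produces a family of problems

$$\min_{x\in\mathbb R^{n_h}} f_h(x),\qquad h=N_0,\dots,N, \tag{1.1}$$

in which each $f_h$ is convex and continuously differentiable. Only the finest problem, $h=N$, has to be solved. A multigrid method uses the others to compute search directions cheaply.

Nash's MG/OPT method [6] does this by minimizing a coarse objective with a linear correction. The convergence proofs of Borzì [2] and Nash [7] require a step of a convergent single-level method, called a smoothing step, in every cycle. Recent nonsmooth [1] and Riemannian [3] methods also interleave such steps with the coarse corrections. Gratton, Sartenaer and Toint [4] dispensed with them in a trust region method, and Wen and Goldfarb [11] did so in a line search method. The main results of [11] are global and R-linear convergence for uniformly convex problems (Theorems 4.10 and 4.11) and global convergence for general convex problems with bounded step sizes (Theorem 4.17 and Corollary 4.19). The two cases are proved by separate chains of lemmas. A later version [12] modifies the line search to treat nonconvex problems, which we do not consider.

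Short analyses are known for two levels, uniformly convex objectives and exact coarse solves. Ho, Kočvara and Parpas [5] treat a quadratic coarse model, and Vanmaele, Elshiaty and Petra [10] treat Nash's model. Both use the optimality of the coarse solution, which is not available in the setting of [11].

Here we derive all four results of [11] from one lemma. It says that on every level the gradient $g$ and the search direction $d$ satisfy

$$-g^\top d\ge a\|g\|^2,\qquad -g^\top d\ge b\|d\|^2 \tag{1.2}$$

with positive constants $a$ and $b$. Both inequalities occur in the uniformly convex analysis of [11], as (4.16) and (4.14). We borrow from there the comparison of $-g^\top d$ with the coarse decrease and the use of the first coarse step. For an exact coarse minimizer, the second inequality is also implicit in [10]. Our observation is that the pair (1.2) passes from each level to the next through a single convexity inequality, and that it does so under the general convex hypotheses of [11] as well. The general case therefore needs no multilevel analysis of its own. The line search estimate and the passage from sufficient decrease to rates are classical [8, 9], and we include their proofs.

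Section 2 states the method, and section 3 proves convergence. Section 4 checks the hypothesis on direct search directions for Newton and conjugate gradient steps. Section 5 compares the proof with that of [11].

Our notation follows [11]. The pair $(h,k)$ denotes iteration $k$ of a call on level $h$, and $H=h-1$. The function minimized in that call is $\psi_h$. The iterate, direction and step size are $x_{h,k}$, $d_{h,k}$ and $\alpha_{h,k}$, and we put

$$g_{h,k}=\nabla\psi_h(x_{h,k}),\qquad s_{h,k}=-g_{h,k}^\top d_{h,k}.$$

All norms are Euclidean.

## 2. The Multigrid Method

Let $P_h$ be the prolongation from level $H$ to level $h$, and let $R_h=P_h^\top$ be the restriction. On the finest level, $\psi_N=f_N$. The starting point and the coarse model associated with iteration $(h,k)$ are

$$x_{H,0}=R_hx_{h,k},\qquad \psi_H(x)=f_H(x)-\big(\nabla f_H(x_{H,0})-R_hg_{h,k}\big)^\top x. \tag{2.1}$$

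The linear term is chosen so that

$$g_{H,0}=R_hg_{h,k}. \tag{2.2}$$

Fix $\kappa>0$ and $0<\rho_1<\rho_2<1$. Each step must satisfy the Armijo–Wolfe conditions

$$\psi_h(x_{h,k})-\psi_h(x_{h,k+1})\ge\rho_1\alpha_{h,k}s_{h,k}, \tag{2.3a}$$

$$g_{h,k+1}^\top d_{h,k}\ge-\rho_2s_{h,k}. \tag{2.3b}$$

Such a step size $\alpha_{h,k}>0$ exists whenever $s_{h,k}>0$ and the continuously differentiable function $\psi_h$ is bounded below [9, Lemma 3.1].

**ALGORITHM 1.** $\mathrm{MLS}(h,\psi_h,x_{h,0})$

For $k=0,1,2,\dots$:

1. If $g_{h,k}=0$ or the stopping rule of level $h$ is met, return $x_{h,k}$.
2. Compute one of the following.
   - *A recursive direction*, allowed only if $h>N_0$ and $\|R_hg_{h,k}\|\ge\kappa\|g_{h,k}\|$. Form (2.1), and set $e=\mathrm{MLS}(H,\psi_H,x_{H,0})-x_{H,0}$ and $d_{h,k}=P_he$.
   - *A direct direction* $d_{h,k}$, obtained on level $h$ without recursion.
3. Set $x_{h,k+1}=x_{h,k}+\alpha_{h,k}d_{h,k}$, with $\alpha_{h,k}>0$ satisfying (2.3).

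The choice in step 2 and the stopping rules are arbitrary, except that each call on a level $h<N$ must perform at least one iteration and only finitely many. Algorithm 3 of [11] is a special case. It uses gradient tolerances in steps 1 and 2 and allows at most $K$ iterations in a coarse call. Its analysis also presupposes that a coarse call takes a step, since otherwise $d_{h,k}=0$.

Our estimates hold for all iterates that are generated. Statements about limits refer to runs that do not stop on level $N$.

## 3. Convergence Analysis

We treat the two cases of [11] under a common hypothesis.

**ASSUMPTION 3.1.** *There are constants $L>0$ and $m\ge0$ such that, in every call on every level, the set $\mathcal D_h=\{x:\psi_h(x)\le\psi_h(x_{h,0})\}$ is bounded and all $x,y\in\mathcal D_h$ satisfy*

$$\|\nabla\psi_h(y)-\nabla\psi_h(x)\|\le L\|y-x\|, \tag{3.1}$$

$$\psi_h(y)\ge\psi_h(x)+\nabla\psi_h(x)^\top(y-x)+\frac m2\|y-x\|^2. \tag{3.2}$$

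*In addition, one of the following holds:*

*(a) $m>0$;*

*(b) there is a constant $A>0$ such that the step sizes of each call on a level $h<N$ satisfy $\sum_k\alpha_{h,k}\le A$.*

**CONDITION 3.2.** *The direct directions are gradient related: there are constants $\eta,\beta>0$ such that each of them satisfies*

$$s_{h,k}\ge\eta\|g_{h,k}\|^2,\qquad \|d_{h,k}\|\le\beta\|g_{h,k}\|.$$

**REMARK 3.3.** These hypotheses follow from those used in [11]. Assumption 4.1 there is stated for $f_h$ and then applied to the models, in the form $mI\preceq\nabla^2\psi_h\preceq MI$ on $\mathcal D_h$ with $m>0$. We use it in the same form. Since $\mathcal D_h$ is convex, it gives (3.1) with $L=M$ and (3.2). Taking $x=x_{h,0}$ in (3.2) shows that $\mathcal D_h$ is bounded, so we are in case (a). Assumptions 4.13 and 4.14 of [11] give case (b) with $m=0$ and $A=K\bar\alpha$, where $\bar\alpha$ is the assumed upper bound on the step sizes. Condition 3.2 is Condition 4.5 of [11] without its lower bound on the step sizes.

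Put $\tau=\rho_1(1-\rho_2)/L$ and $\omega=\max\{1,\max_h\|P_h\|\}$. The next lemma contains the whole multilevel argument.

**LEMMA 3.4.** *Under Assumption 3.1 and Condition 3.2, each level $h$ has constants $a_h,b_h>0$, the same for all calls, such that every iteration on that level satisfies*

$$s_{h,k}\ge a_h\|g_{h,k}\|^2,\qquad s_{h,k}\ge b_h\|d_{h,k}\|^2,\qquad \rho_1\alpha_{h,k}\ge\tau b_h. \tag{3.3}$$

*Proof.* 1. If the first two inequalities hold throughout level $h$, then so does the third. Indeed, $s_{h,k}>0$ because $g_{h,k}\ne0$, so the line searches succeed and the iterates stay in $\mathcal D_h$. By (2.3b) and (3.1),

$$(1-\rho_2)s_{h,k}\le(g_{h,k+1}-g_{h,k})^\top d_{h,k}\le L\alpha_{h,k}\|d_{h,k}\|^2\le L\alpha_{h,k}s_{h,k}/b_h,$$

and we may divide by $s_{h,k}$.

2\. We prove the first two inequalities by induction on $h$. A direct direction satisfies them with the constants $\eta$ and $\eta/\beta^2$, which settles $h=N_0$. Now assume (3.3) on level $H$, and let $d_{h,k}=P_he$ be recursive, so that $e=\sum_i\alpha_{H,i}d_{H,i}$. Applying (2.2), (3.2) and (2.3a) in turn gives

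$$\begin{aligned}
s_{h,k}=-g_{H,0}^\top e&\ge\psi_H(x_{H,0})-\psi_H(x_{H,0}+e)+\frac m2\|e\|^2\\
&\ge\sum_i\rho_1\alpha_{H,i}s_{H,i}+\frac m2\|e\|^2.
\end{aligned}\tag{3.4}$$

Every term in the last line is nonnegative. The term $i=0$ gives the first inequality:

$$s_{h,k}\ge\tau a_Hb_H\|g_{H,0}\|^2\ge\tau\kappa^2a_Hb_H\|g_{h,k}\|^2.$$

For the second, it suffices to show $s_{h,k}\ge\gamma_h\|e\|^2$ for some constant $\gamma_h>0$, because $\|d_{h,k}\|\le\omega\|e\|$. In case (a), the last term of (3.4) gives $\gamma_h=m/2$. In case (b), the Cauchy–Schwarz inequality, the induction hypothesis and (3.4) give

$$\|e\|^2\le\Big(\sum_i\alpha_{H,i}\Big)\sum_i\alpha_{H,i}\|d_{H,i}\|^2\le\frac A{b_H}\sum_i\alpha_{H,i}s_{H,i}\le\frac{A}{\rho_1b_H}\,s_{h,k},$$

so we may take $\gamma_h=\rho_1b_H/A$. The constants

$$a_h=\min\{\eta,\ \tau\kappa^2a_Hb_H\},\qquad b_h=\min\{\eta/\beta^2,\ \gamma_h/\omega^2\} \tag{3.5}$$

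therefore serve for both kinds of direction. ∎

From here on only the finest level is involved, and we write $f$, $x_k$, $g_k$ for $f_N$, $x_{N,k}$, $g_{N,k}$. Since $\mathcal D_N$ is compact, $f$ has a global minimizer $x^*\in\mathcal D_N$. Let $r_k=f(x_k)-f(x^*)$. By (2.3a) and Lemma 3.4,

$$r_k-r_{k+1}\ge c\|g_k\|^2,\qquad c=\tau a_Nb_N>0. \tag{3.6}$$

### 3.1. Uniformly Convex Problems

The first theorem contains Theorems 4.10 and 4.11 of [11].

**THEOREM 3.5.** *Let Assumption 3.1, case (a), and Condition 3.2 hold. Then $x^*$ is the only minimizer of $f$, and $x_k\to x^*$ R-linearly. More precisely,*

$$r_{k+1}\le(1-2mc)\,r_k,\qquad \|x_k-x^*\|\le\sqrt{2r_0/m}\,\exp(-mck).$$

*Proof.* Inequality (3.2) with $x=x^*$ gives $f(y)-f(x^*)\ge\frac m2\|y-x^*\|^2$ on $\mathcal D_N$. Hence the minimizer is unique and $\|x_k-x^*\|^2\le2r_k/m$. With $x=x_k$ and $y=x^*$ it gives

$$r_k\le\|g_k\|\,\|x_k-x^*\|-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}.$$

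By (3.6), $r_{k+1}\le(1-2mc)r_k\le\exp(-2mc)\,r_k$, and both bounds follow. ∎

We also obtain an iteration count of the kind given in [11, Corollary 4.12].

**COROLLARY 3.6.** *Under the hypotheses of Theorem 3.5, if $0<\epsilon<r_0$, then $r_k\le\epsilon$ for all $k\ge\log(r_0/\epsilon)/(2mc)$.*

*Proof.* We have $r_k\le\exp(-2mck)\,r_0$. ∎

### 3.2. General Convex Problems

The second theorem contains Theorem 4.17 and Corollary 4.19 of [11], and adds a rate.

**THEOREM 3.7.** *Let Assumption 3.1, case (b), and Condition 3.2 hold. Then $g_k\to0$, and every accumulation point of $\{x_k\}$ minimizes $f$. Moreover, if $D$ is the diameter of $\mathcal D_N$, then*

$$r_k\le\frac{D^2}{ck}\qquad(k\ge1).$$

*Proof.* Summing (3.6) gives $c\sum_k\|g_k\|^2\le r_0$, so $g_k\to0$. By convexity, $r_k\le g_k^\top(x_k-x^*)\le D\|g_k\|$. Thus $r_k\to0$, and every accumulation point is a minimizer by continuity.

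For the rate we may assume $r_k>0$. For $j<k$, (3.6) gives $r_j-r_{j+1}\ge cr_j^2/D^2\ge cr_jr_{j+1}/D^2$, that is, $1/r_{j+1}-1/r_j\ge c/D^2$. Adding these $k$ inequalities yields $1/r_k\ge ck/D^2$. ∎

## 4. Practical Issues

### 4.1. Direct Search Directions

Condition 3.2 is a hypothesis of the theorems, both here and in [11]. For Newton-type directions it can be checked by the familiar comparison with a steepest descent step.

Let $G$ be a symmetric matrix with $\mu I\preceq G\preceq MI$ for fixed $0<\mu\le M$, such as a Hessian or a regularized Hessian, and let $q(d)=g^\top d+\frac12d^\top Gd$. Suppose that $d$ minimizes $q$ over a subspace containing $g$. This is true of the exact solution of $Gd=-g$. It is also true after one or more conjugate gradient iterations started from zero [9, Theorem 5.2]. Stationarity of $q$ along $d$ gives $-g^\top d=d^\top Gd=-2q(d)$, whence

$$\|g\|\,\|d\|\ge-g^\top d\ge\mu\|d\|^2,\qquad -g^\top d\ge-2q(-g/M)\ge\|g\|^2/M.$$

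Thus Condition 3.2 holds with $\beta=1/\mu$ and $\eta=1/M$, as in Lemmas 4.6 and 4.7 of [11].

### 4.2. Smoothing Steps and Scaling

Smoothing steps that satisfy Condition 3.2 and (2.3) are direct steps of Algorithm 1, so the theorems allow them without requiring them. If the transfer operators satisfy $\sigma_hP_h=R_h^\top$ with $\sigma_h>0$, the left side of (3.4) becomes $\sigma_hs_{h,k}$. The second entry of each minimum in (3.5) is then divided by $\sigma_h$, and nothing else changes.

## 5. Discussion

In the uniformly convex case, [11] bounds the decrease in each coarse step from below by a multiple of its squared length, using a quoted line search theorem, and then adds the steps at the cost of a factor $K$ (Lemmas 4.3, 4.4 and 4.8 there). Inequality (3.4) instead applies uniform convexity once, between the two ends of the coarse solve. This also removes $K$ from the rate, a dependence noted as a drawback in [5].

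In the general convex case, [11] bounds the directions by an absolute constant (Lemma 4.15). The exponent of $\|g\|$ in the estimates then doubles at each level (Lemma 4.16), and the final argument by contradiction must sort the iterations by exponent. Bounding $\|d\|^2$ by a multiple of $-g^\top d$ keeps the exponent equal to two, so these steps disappear and the rate $O(1/k)$ follows. Since Lemma 3.4 compares only adjacent levels, the index sets that record the recursion tree are also unnecessary in both cases.

As in [11], the constants deteriorate as levels are added. The theorems establish convergence without smoothing, but they do not give a rate independent of the mesh.
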